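# Speed optimization over a path with heterogeneous arc costs and an unknown fuel curve

Claude

*Autonomous unpublished manuscript*

**Abstract**

When all arcs of a path have the same convex cost function, one schedule is optimal whatever that function is. Heterogeneous arc costs destroy this property, and we determine how much of it survives. We assume that the cost over each arc is a known multiple of one unknown, continuously differentiable and strictly convex fuel curve, that the multiples differ by a factor of at most $\kappa$, and that waiting is free. For any feasible time windows and upper speed limits, we construct one schedule whose speed over every arc is at most $1+\frac18\ln\kappa$ times the optimal speed, for every fuel curve. The constant $\frac18$ cannot be improved, and we find the exact worst-case factor for each set of multiples. By contrast, optimizing for any fixed curve has a worst-case factor of at least $\kappa^{1/4}$. For power functions with an exponent in a fixed interval, the best factor has order $\sqrt{\ln\kappa}$. For curves whose marginal cost has a local exponent in a fixed interval $[p,P]$, with $2\le p<P<\infty$, the best worst-case ratio of total costs is asymptotic to $(\ln\kappa/(P\ln\ln\kappa))^{P-1}$.

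**Keywords.** maritime transportation; speed optimization; model uncertainty; resource allocation; base polytope

## 1 Introduction

A shipping company usually publishes a timetable before it knows how bunker consumption will depend on speed. The dependence changes with the vessel assigned to the route and with the condition of its hull, and even the exponent of a power approximation is disputed [1, 4, 20]. This uncertainty is harmless when the cost per unit distance is the same function of speed over every arc, because the optimal service times then do not depend on the function [9, 10].

He, Zhang, and Nip [8] point out that load, fuel price, and fuel type make the costs heterogeneous, and they solve the resulting problem when the costs are known. In their case study, the cost over an arc is the load multiplied by a common function of speed. Even in this model the optimal schedule depends on the function. If daily consumption is proportional to $v^\beta$ and no intermediate window or speed limit binds, two arcs whose loads differ by a factor $\kappa$ are sailed at speeds that differ by a factor $\kappa^{1/\beta}$. This leads to the following question.

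> **Speed optimization with an unknown fuel curve:** If the planner knows the distances, the time windows, and the cost multiplier of each arc, how close can one schedule come to the optimal speeds for all fuel curves at once?

We measure a schedule by its *stretch*, which is the largest factor by which it forces the ship to exceed the optimal speed, over all arcs and all curves. Let $\kappa$ be the ratio of the largest multiplier to the smallest. In the model of Section 3, which has free waiting and no lower speed limits, we prove the following.

- A schedule of minimum stretch can be computed by solving $m+1$ quadratic resource allocation problems, where $m$ is the number of distinct multipliers (Theorem 1).
- Its stretch is at most $1+\frac18\ln\kappa$. We give the exact worst case for each set of multipliers, and this worst case needs no intermediate time windows (Theorem 2). For $\kappa=1.3$, no arc is sailed more than 3.3% faster than is optimal.
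- Optimizing for any fixed fuel curve has a worst-case stretch of at least $\kappa^{1/4}$ (Proposition 6).
- If the curve is a power function with an exponent in a fixed interval, the worst-case minimum stretch has order $\sqrt{\ln\kappa}$ (Theorem 3).
- If the marginal cost has a local exponent in a fixed bounded interval, we determine the best worst-case ratio of total costs as $\kappa\to\infty$, including its leading constant (Theorem 4).

Section 2 discusses earlier work, and Section 3 states the model. Section 4 presents the algorithm, and Section 5 bounds its stretch. Section 6 treats power functions and total cost. Section 7 revisits the route studied in [8], and Section 8 concludes.

## 2 Literature Review

Daily bunker consumption is often approximated by a cubic function of speed. The exponents estimated in [20] lie between 2.7 and 3.3, those used in [4] reach 4.5, and the study [1] finds that the exponent itself varies with speed.

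For homogeneous costs, the recursive algorithm of [10] is proved correct in [9] and never evaluates the cost function. For known heterogeneous costs, the algorithm of [8] was followed by the algorithms of [19, 21] for resource allocation with nested constraints. These methods take the cost functions as input. We use the result of [19] that the quadratic case can be solved in $O(n\log n)$ time.

The invariance in the homogeneous case is an instance of a theorem that goes back to Veinott [18] and Fujishige [5], and was extended in [14, 16]. For positive weights $w_i$, the minimizer of $\sum_i x_i^2/w_i$ over a base polytope also minimizes $\sum_i w_if(x_i/w_i)$ for every convex $f$. Feasible regions with this kind of invariance are characterized in [15]. The theorem needs the weight outside $f$ to match the scale inside $f$, and a heterogeneous multiplier breaks this match. Approximate simultaneous optimization is studied in [7, 11] for symmetric objectives, where the loss is caused by the feasible region. Here it is caused by the objective, and we know of no earlier bound on it. Our upper bounds hold over every base polytope in the positive orthant, so Theorem 2 is a sharp quantitative extension of the invariance theorem.

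Four ingredients have close relatives elsewhere.

- Taking the coordinatewise maximum of a family of allocations and then normalizing is Shtarkov's idea in universal coding [17].
- When the only constraint is on the total time, Proposition 5 is the sharp comparison between total variation and the Hilbert metric proved by Cohen and Fausti [3].
- Inequalities of the type in Proposition 4 are known as complete accretivity [2].
- Our extremal instances use the weighting of a finite subset of the line found by Leinster and Willerton [12, Theorem 4]. The bound in Theorem 2 is the *magnitude* of that subset.

## 3 Problem description

We use the path model of [8]. Let $[n]=\{1,\dots,n\}$. Arc $i\in[n]$ joins node $i$ to node $i+1$, and has length $d_i>0$ and a finite upper speed limit $u_i>0$. Node $i$ has time window $[a_i,b_i]$, with $a_1=b_1=0$ and $a_{n+1}=b_{n+1}=T$. Waiting is free, and the lower speed limits are zero. A *schedule* is a vector of times between consecutive services that belongs to

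$$
X=\Big\{x\in\mathbb R^n:\ x_i\ge d_i/u_i,\quad a_{i+1}\le x_1+\dots+x_i\le b_{i+1},\quad \forall i\in[n]\Big\}.
$$

We assume that $X$ is nonempty, and write $x(A)=\sum_{i\in A}x_i$.

The cost per unit distance over arc $i$ is $q_ic(v)$, where the multiplier $q_i>0$ is known. The unknown *fuel curve* $c:[0,\infty)\to[0,\infty)$ is strictly convex and continuously differentiable, and has a minimizer $v^*\le\min_iu_i$. Let $r_1<\dots<r_m$ be the distinct multipliers, and let $\kappa=r_m/r_1$.

The schedule $x$ is fixed before $c$ is known. The ship then follows it at least cost, sailing arc $i$ at speed $\max\{v^*,d_i/x_i\}$ and waiting if necessary [8, Proposition 2]. With $h(v)=c(\max\{v,v^*\})$, the total cost is

$$
C_c(x)=\sum_{i\in[n]}d_iq_i\,h(d_i/x_i). \tag{1}
$$

Its derivative with respect to $x_i$ is $-q_iH(d_i/x_i)$, where $H(v)=v^2h'(v)$. We call $H$ the *marginal cost*. It vanishes on $[0,v^*]$ and is strictly increasing on $[v^*,\infty)$. Each term of (1) is affine between two optimal schedules, so all optimal schedules give the same speeds. We denote these speeds by $v_i^c$. The *stretch* of $x$ for a class $\mathcal C$ of fuel curves is

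$$
S(x)=\sup_{c\in\mathcal C}\ \max_{i\in[n]}\ \frac{\max\{v^*,d_i/x_i\}}{v_i^c}.
$$

For $2\le p<P\le\infty$, let $\mathcal C(p,P)$ consist of the fuel curves for which $H(v)/v^p$ is nondecreasing and, if $P<\infty$, $H(v)/v^P$ is nonincreasing. In other words, the local exponent of $H$ lies in $[p,P]$. A daily consumption of $v^\beta$ corresponds to $c(v)=v^{\beta-1}$ and to local exponent $\beta$. Since $h'$ is nondecreasing, **$\mathcal C(2,\infty)$ is the class of all fuel curves**.

With the convention $1/\infty=0$, define

$$
\Delta=\frac1p-\frac1P,\qquad \bar\gamma=\frac12\Big(\frac1p+\frac1P\Big),\qquad \sigma(\omega)=\max\{\omega^{1/p},\omega^{1/P}\}.
$$

Every curve in $\mathcal C(p,P)$ satisfies

$$
H(\sigma(\omega)v)\ge\omega H(v),\qquad\forall\,\omega,v>0. \tag{2}
$$

For $\omega\ge1$ this follows from the condition on $p$. For $\omega<1$ it follows from the condition on $P$, and is trivial when $P=\infty$.

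## 4 The proposed algorithm

For a positive vector $w$, let $B(w)$ be the unique minimizer of $\sum_ix_i^2/w_i$ over $X$. Our algorithm first finds, for each arc $i$, the supremum $y_i$ of the optimal sailing time over all curves in the class. These times generally do not fit into one schedule, so the algorithm then scales them down as little as possible.

**Algorithm 1** A schedule of minimum stretch for $\mathcal C(p,P)$

1. For $k=1,\dots,m$:
   - set $w^k_j\leftarrow d_j/\sigma(r_k/q_j)$ for all $j\in[n]$;
   - set $y_i\leftarrow B(w^k)_i$ for all $i$ with $q_i=r_k$.
2. Return $B(y)$.

Once the weights are computed, the algorithm takes $O(mn\log n)$ arithmetic operations [19].

**Theorem 1.** *Algorithm 1 returns a schedule of minimum stretch for the class $\mathcal C(p,P)$.*

The proof rests on two propositions. The first is the standard exchange property, which has a short proof on a path. Let $\chi_i$ be the $i$th unit vector.

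**Proposition 1.** *Let $x,x'\in X$ and $x_i>x_i'$. There is an arc $j$ with $x_j<x_j'$ such that $x-\varepsilon(\chi_i-\chi_j)$ and $x'+\varepsilon(\chi_i-\chi_j)$ belong to $X$ for all small $\varepsilon>0$.*

*Proof.* Let $D_k=\sum_{l<k}(x_l-x_l')$ be the difference between the two service times at node $k$. Then $D_1=D_{n+1}=0$ and $D_{i+1}>D_i$. If $D_{i+1}>0$, take the smallest $j>i$ with $D_{j+1}\le0$. Otherwise $D_i<0$, and we take the largest $j<i$ with $D_j\ge0$. In both cases $x_j<x_j'$. Every travel time and service time changed by the perturbation moves toward its value in the other schedule, so both schedules remain feasible. □

We call $j$ a *partner* of $i$ for $(x,x')$. A polytope with this exchange property is the base polytope of the submodular function $F(A)=\max_{x\in X}x(A)$; see [13, Chapter 4]. For a nonempty set $A$ of arcs, let $X_A=\{x\in X:x(A)=F(A)\}$. We use three standard facts about base polytopes [6, Chapter II].

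- **(F1)** If $z(A)\le F(A)$ for all $A$, then some $x\in X$ satisfies $x\ge z$.
- **(F2)** The restrictions to $A$ of the vectors in $X_A$ form the base polytope of $F$ restricted to the subsets of $A$.
- **(F3)** If $x$ minimizes $\sum_i\pi_ix_i$ over the base polytope, then $x(L)=F(L)$ for every set of the form $L=\{i:\pi_i\le\lambda\}$.

Let $B_A(w)$ be a minimizer of $\sum_{i\in A}x_i^2/w_i$ over $X_A$, so that $B_{[n]}=B$. By first-order optimality, (F3) applies to $x=B(w)$ with $\pi_i=x_i/w_i$. First-order optimality also gives the following implications when $j$ is a partner of $i$ for $(x,x')$:

$$
x\text{ minimizes }C_c\ \Longrightarrow\ q_jH(d_j/x_j)\le q_iH(d_i/x_i), \tag{3a}
$$

$$
x'\text{ minimizes }C_c\ \Longrightarrow\ q_jH(d_j/x'_j)\ge q_iH(d_i/x'_i), \tag{3b}
$$

$$
x=B(w)\ \Longrightarrow\ x_j/w_j\ge x_i/w_i, \tag{3c}
$$

$$
x'=B_A(w),\ i\in A\ \Longrightarrow\ j\in A\text{ and }x'_j/w_j\le x'_i/w_i. \tag{3d}
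$$

In (3d), the partner lies in $A$ because otherwise the perturbation would raise $x'(A)$ above $F(A)$.

**Proposition 2.** *The vector $y$ in Algorithm 1 satisfies $y_i=\sup_{c\in\mathcal C(p,P)}d_i/v_i^c$. Moreover, every schedule has stretch $S(x)=\max_iy_i/x_i$.*

*Proof.* Fix an arc $i$ with $q_i=r_k$. Let $w=w^k$, $z=B(w)$, and $\theta=d_i/y_i=w_i/z_i$.

Let $x$ be optimal for a curve $c\in\mathcal C(p,P)$, and suppose that $v_i^c<\theta$. Then $x_i\ge d_i/v_i^c>z_i$. For a partner $j$ of $i$ for $(x,z)$, (3d) gives

$$
\frac{d_j}{x_j}>\frac{d_j}{z_j}=\sigma(q_i/q_j)\frac{w_j}{z_j}\ge\sigma(q_i/q_j)\,\theta .
$$

By (2) and the inequalities $\theta>v_i^c\ge v^*$,

$$
q_jH(d_j/x_j)\ge q_iH(\theta)>q_iH(v_i^c)=q_iH(d_i/x_i).
$$

This contradicts (3a). Hence $d_i/v_i^c\le y_i$.

For the converse, assume first that $p>2$ and $P<\infty$. Take

$$
H(v)=\min\{(v/\theta)^p,(v/\theta)^P\},\qquad c(v)=\int_0^v\frac{H(s)}{s^2}\,ds. \tag{4}
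$$

This curve belongs to $\mathcal C(p,P)$, has $v^*=0$, and satisfies $H(\sigma(\omega)\theta)=\omega$ for all $\omega>0$. Suppose that its optimal schedule has $x_i<z_i$, and let $j$ be a partner of $i$ for $(z,x)$. By (3c), $d_j/x_j<d_j/z_j\le\sigma(q_i/q_j)\theta$. Then (3b) gives

$$
q_iH(d_i/x_i)\le q_jH(d_j/x_j)<q_i=q_iH(\theta),
$$

which contradicts $d_i/x_i>\theta$. Thus this curve attains $y_i$.

If $p=2$ or $P=\infty$, apply this argument to the smaller classes $\mathcal C(p',P')$ with $p'\downarrow p$ and $P'\uparrow P$. The conclusion passes to the limit because $B(w)$, the unique minimizer of a jointly continuous function over a compact set, is continuous in $w$.

Since $v^*\le v_i^c$, it follows that $S(x)$ lies between $\max_iy_i/x_i$ and $\max\{1,\max_iy_i/x_i\}$. Finally, $y$ dominates the optimal schedule of any curve in the class with $v^*=0$. Hence $y([n])\ge T$ and $\max_iy_i/x_i\ge1$. □

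*Proof of Theorem 1.* Let $\hat x=B(y)$ and $\mu=\min_i\hat x_i/y_i$, and let $L$ be the set of arcs attaining this minimum. By (F3), every $x\in X$ satisfies $x(L)\le\hat x(L)=\mu\,y(L)$. Hence $x_i\le\mu y_i$ for some $i$, and Proposition 2 gives $S(x)\ge1/\mu=S(\hat x)$. □

## 5 A tight bound on the stretch

Define

$$
\alpha=1+\sum_{k=1}^{m-1}\tanh\Big(\frac\Delta4\ln\frac{r_{k+1}}{r_k}\Big).
$$

**Theorem 2.** *For the class $\mathcal C(p,P)$, the schedule returned by Algorithm 1 has stretch at most $\alpha$. For every choice of $r_1<\dots<r_m$, there is an instance with these multipliers and no intermediate time windows in which every schedule has stretch at least $\alpha$.*

We will bound the total time that moves between arcs as the weights pass from $w^1$ to $w^m$. By (F1), we need such a bound for every set of arcs. The next proposition lets us treat each set on its own.

**Proposition 3.** *For every $i\in A$, we have $B(w)_i\le B_A(w)_i$.*

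*Proof.* Let $x=B(w)$ and $x'=B_A(w)$, and suppose that $x_i>x_i'$. By (3c) and (3d), a partner $j$ satisfies $x_j/w_j<x_j'/w_j\le x_i'/w_i<x_i/w_i\le x_j/w_j$, which is impossible. □

**Proposition 4.** *Let $x=B_A(w)$, $x'=B_A(w')$, and $\rho_i=(x_i'/w_i')/(x_i/w_i)$. For every nondecreasing function $\varphi:(0,\infty)\to\mathbb R$,*

$$
\sum_{i\in A}(x_i'-x_i)\,\varphi(\rho_i)\le0.
$$

*Proof.* By (F2), we may work in the base polytope with ground set $A$. The vector $(\varphi(\rho_i))_{i\in A}$ is a constant plus a nonnegative combination of indicator vectors of sets $U=\{i:\rho_i\ge\mu\}$ with $\mu>0$. Since $x'(A)=x(A)$, it suffices to prove $x'(U)\le x(U)$ for each such set.

Put $\pi_i=\mu x_i/w_i$ and $\pi_i'=x_i'/w_i'$, so that $U=\{i:\pi_i\le\pi_i'\}$. List all values of $\pi$ and $\pi'$ as $\lambda_1<\dots<\lambda_N$. Let $L_k=\{i:\pi_i\le\lambda_k\}$ and $L_k'=\{i:\pi_i'\le\lambda_k\}$, with $L_0=L_0'=\emptyset$. By (F3) and submodularity, every set $E\subseteq A$ satisfies

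$$
x(L_k\setminus E)\ge F(L_k)-F(L_k\cap E)\ge F(L_k\cup E)-F(E).
$$

The same holds for $x'$ and $L_k'$. The sets $L_k\setminus(L_{k-1}\cup L_{k-1}')$ partition $U$, and the sets $L_k'\setminus(L_k\cup L_{k-1}')$ partition $A\setminus U$. Therefore

$$
\begin{aligned}
x(U)&\ge\sum_{k=1}^N\big[F(L_k\cup L_{k-1}')-F(L_{k-1}\cup L_{k-1}')\big],\\
x'(A\setminus U)&\ge\sum_{k=1}^N\big[F(L_k\cup L_k')-F(L_k\cup L_{k-1}')\big].
\end{aligned}
$$

The two right-hand sides add up to $F(A)=x'(A)$. Hence $x(U)\ge x'(U)$. □

**Proposition 5.** *Let $x=B_A(w)$ and $x'=B_A(w')$. If the ratios $w_i'/w_i$, $i\in A$, are within a factor $R>1$ of each other, then*

$$
\sum_{i\in A}(x_i'-x_i)^+\le F(A)\tanh\Big(\frac{\ln R}4\Big).
$$

*Proof.* Scaling $w'$ does not affect $x'$, so assume that $1\le w_i'/w_i\le R$ for $i\in A$. With $g_i=x_i'/x_i$, we have $g_i/R\le\rho_i\le g_i$. Define

$$
\tau=\tanh\Big(\frac{\ln R}4\Big)=\frac{\sqrt R-1}{\sqrt R+1},\qquad \varphi(\rho)=\frac{\tau}{\max\{\tau,1-\rho\}}.
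$$

The function $\varphi$ is nondecreasing. We claim that

$$
(g-1)^+\le\tau+(g-1)\varphi(\rho)\qquad\text{whenever }0<g/R\le\rho\le g. \tag{5}
$$

If $g\le1$, then $(1-g)\varphi(\rho)\le(1-g)\varphi(g)\le\tau$, which gives (5). If $g>1$, it suffices to show that $\tau/(g-1)+\varphi(g/R)\ge1$. This is clear when $\varphi(g/R)=1$. Otherwise $g<R$, and the Cauchy–Schwarz inequality gives

$$
\frac\tau{g-1}+\varphi(g/R)=\tau\Big(\frac1{g-1}+\frac R{R-g}\Big)\ge\tau\,\frac{(1+\sqrt R)^2}{R-1}=1.
$$

Now apply (5) to $g_i$ and $\rho_i$, multiply by $x_i$, and sum over $A$. Proposition 4 bounds the resulting right-hand side by $\tau x(A)=\tau F(A)$. □

All our lower bounds use *free instances*. In a free instance, the intermediate windows are $[0,T]$, and the speed limits are large enough that the finitely many schedules constructed in the argument are feasible. In particular, $B(w)=Tw/w([n])$ for each weight vector used.

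*Proof of Theorem 2.* Fix a nonempty set $A$, and let $x^k=B_A(w^k)$. Each ratio $w_j^{k+1}/w_j^k$ equals either $(r_k/r_{k+1})^{1/p}$ or $(r_k/r_{k+1})^{1/P}$. Thus Proposition 5 applies to $x^k$ and $x^{k+1}$ with $R=(r_{k+1}/r_k)^\Delta$. Together with Proposition 3, it gives

$$
y(A)\le\sum_{i\in A}\max_kx_i^k\le x^1(A)+\sum_{k=1}^{m-1}\sum_{i\in A}(x_i^{k+1}-x_i^k)^+\le\alpha F(A). \tag{6}
$$

By (F1), some schedule dominates $y/\alpha$. Proposition 2 and Theorem 1 now give the upper bound.

For the lower bound, put $s_k=\frac\Delta2\ln r_k$. Let $\tau_k=\tanh((s_{k+1}-s_k)/2)$ for $1\le k<m$, let $\tau_0=\tau_m=1$, and let $\nu_k=(\tau_{k-1}+\tau_k)/2$. These are the weights of [12], and they sum to $\alpha$. Since $(1+\tau_k)e^{s_k-s_{k+1}}=1-\tau_k$, induction from each end gives

$$
\sum_{j\le k}\nu_je^{s_j-s_k}=\frac{1+\tau_k}2,\qquad\sum_{j\ge k}\nu_je^{s_k-s_j}=\frac{1+\tau_{k-1}}2.
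$$

Adding these and subtracting $\nu_k$ yields $\sum_j\nu_je^{-|s_j-s_k|}=1$.

Take the free instance with $m$ arcs, $q_j=r_j$, and $d_j=\nu_jr_j^{-\bar\gamma}$. Then $w_j^k=r_k^{-\bar\gamma}\nu_je^{-|s_j-s_k|}$, so $y_k=T\nu_k$ and $y([m])=\alpha T$. Every schedule has total time $T$, so its stretch is at least $\alpha$. □

**Corollary 1.** *For the class $\mathcal C(p,P)$, the supremum of the minimum stretch over all instances with multiplier ratio $\kappa$ is $1+\frac\Delta4\ln\kappa$. It equals $1+\frac18\ln\kappa$ for the class of all fuel curves, and $1+\frac1{27}\ln\kappa$ for $\mathcal C(2.7,4.5)$.*

*Proof.* The upper bound follows from $\tanh s\le s$. For the lower bound, take multipliers in geometric progression and let $m\to\infty$. □

The usual practice is to choose one curve and optimize for it. No choice of curve gives a logarithmic guarantee.

**Proposition 6.** *Fix a fuel curve $c_0$ and $\kappa>1$. Over two-arc instances with multiplier ratio $\kappa$, the supremum of the stretch for $\mathcal C(p,P)$ of the schedule that is optimal for $c_0$ is at least $\kappa^{\Delta/2}$.*

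*Proof.* Let $H_0$ be the marginal cost of $c_0$. It is continuous and unbounded, so there are speeds with $H_0(v_1)=\kappa H_0(v_2)>0$. For $0<t<1$, take the free instance with $T=1$, $q=(1,\kappa)$, and $d=(v_1t,\,v_2(1-t))$. The optimal schedule for $c_0$ is $(t,1-t)$, and

$$
\frac{y_1}t=\frac{v_1}{v_1t+v_2(1-t)\kappa^{1/P}},\qquad\frac{y_2}{1-t}=\frac{v_2}{v_1t\kappa^{-1/p}+v_2(1-t)}.
$$

The limit of the first ratio as $t\to0$ and the limit of the second as $t\to1$ have product $\kappa^\Delta$. One of them is therefore at least $\kappa^{\Delta/2}$. □

The upper bound in Theorem 2 extends in two ways. First, the costs need not be multiples of one curve. Suppose that arc $i$ has its own fuel curve $c_i$ as its cost per unit distance, with marginal cost $H_i$, and that $H_j(\sigma(q_i/q_j)v)\ge H_i(v)$ for all $i$, $j$, and $v$. The first part of the proof of Proposition 2 uses only this inequality, so the same schedule has the same guarantee.

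Second, we have used the path only through Proposition 1 and (F1)–(F3). Theorem 1 and the upper bounds in Theorems 2–4 therefore hold for any base polytope $X\subset(0,\infty)^n$.

## 6 Power functions and total cost

### 6.1 An unknown exponent

A planner may trust the power form of the curve and doubt only its exponent. This lowers the order of the stretch from $\ln\kappa$ to $\sqrt{\ln\kappa}$.

**Theorem 3.** *Let $2<p<P<\infty$, and consider the class of curves $c(v)=v^{\beta-1}$ with $p\le\beta\le P$. Every instance has a schedule of stretch at most $1+\frac12\sqrt{\Delta\ln\kappa}$. For every $\kappa>1$, the supremum of the minimum stretch over instances with multiplier ratio $\kappa$ is at least $\sqrt{\Delta\ln\kappa/(2\pi)}$.*

*Proof.* Put $\gamma=1/\beta$ and $w_i(\gamma)=d_iq_i^\gamma$. The cost (1) equals $\sum_iw_i(\gamma)\,(x_i/w_i(\gamma))^{1-\beta}$, so $B(w(\gamma))$ is optimal by the invariance theorem stated in Section 2. The stretch of $x$ is therefore $\max_iy_i/x_i$, where now $y_i=\max_{1/P\le\gamma\le1/p}B(w(\gamma))_i$.

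Choose $\gamma_1<\dots<\gamma_N$ in $[1/P,1/p]$ to include a maximizer for each arc. Fix a nonempty set $A$, and define

$$
x^k=B_A(w(\gamma_k)),\qquad\Phi_k=\sum_{i\in A}x_i^k\ln q_i,\qquad D_k=\sum_{i\in A}(x_i^{k+1}-x_i^k)^+.
$$

Then

$$
\frac{4D_k^2}{F(A)}\le\sum_{i\in A}\frac{2(x_i^{k+1}-x_i^k)^2}{x_i^{k+1}+x_i^k}\le\sum_{i\in A}(x_i^{k+1}-x_i^k)\ln\frac{x_i^{k+1}}{x_i^k}\le(\gamma_{k+1}-\gamma_k)(\Phi_{k+1}-\Phi_k).
$$

The first inequality is Cauchy–Schwarz. The second holds because the logarithmic mean is at most the arithmetic mean. The third is Proposition 4 with $\varphi=\ln$. Since $\Phi_N-\Phi_1\le F(A)\ln\kappa$, another application of Cauchy–Schwarz gives $\sum_kD_k\le\frac12F(A)\sqrt{\Delta\ln\kappa}$. The upper bound follows from (F1), as in (6).

For the lower bound, take a free instance with arcs indexed by $k=0,\dots,N$. Let

$$
\eta=\frac{\Delta\ln\kappa}{N^2},\qquad q_k=\kappa^{k/N},\qquad d_k=q_k^{-1/P}e^{-\eta k^2/2}.
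$$

At $\gamma=1/P+j\Delta/N$, the weight of arc $k$ is proportional to $e^{-\eta(k-j)^2/2}$. Hence

$$
y_j\ge \frac{T}{\sum_{l\in\mathbb Z}e^{-\eta l^2/2}}\ge \frac{T}{1+\sqrt{2\pi/\eta}}.
$$

Every schedule thus has stretch at least $(N+1)/(1+\sqrt{2\pi/\eta})$, which tends to the stated bound as $N\to\infty$. □

### 6.2 The ratio of total costs

Let $P<\infty$ and $c\in\mathcal C(p,P)$. Since $H(v)/v^P$ is nonincreasing and is positive for large $v$, the marginal cost is positive for all $v>0$. Hence $v^*=0$. Integrating $c'(s)=H(s)/s^2\ge H(v)s^{P-2}/v^P$ over $[0,v]$ gives the first of the inequalities

$$
vc'(v)=H(v)/v\le(P-1)\,c(v),\qquad c(tv)\le t^{P-1}c(v)\quad(t\ge1). \tag{7}
$$

The second follows by integrating the first.

By (7), the schedule of Algorithm 1 costs at most $\alpha^{P-1}$ times the optimum. For large $\kappa$, a different schedule has a better cost guarantee. Let $\Gamma(\kappa)$ be the supremum, over instances with multiplier ratio at most $\kappa$, of

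$$
\inf_{x\in X}\ \sup_{c\in\mathcal C(p,P)}\ \frac{C_c(x)}{\min_{z\in X}C_c(z)}.
$$

**Theorem 4.** *For fixed $2\le p<P<\infty$ and $\kappa\to\infty$,*

$$
\Gamma(\kappa)=(1+o(1))\Big(\frac{\ln\kappa}{P\ln\ln\kappa}\Big)^{P-1}.
$$

The upper bound comes from the following proposition, which holds arc by arc.

**Proposition 7.** *Let $P<\infty$, let $N$ be a positive integer, and put $\zeta=\kappa^{1/(NP)}$. There is a schedule $\hat x$ such that $c(d_i/\hat x_i)\le(N^{P-1}+P\zeta^{P-1})\,c(v_i^c)$ for every arc $i$ and every $c\in\mathcal C(p,P)$.*

*Proof.* Partition the arcs into at most $N$ nonempty groups, so that the multipliers in each group are within a factor $\zeta^P$ of each other. Let $w_i=d_iq_i^{1/P}$, and let $\hat x$ be the average of the schedules $B_A(w)$ over the groups $A$.

Fix a curve $c$ with optimal schedule $x$, and fix an arc $i$ in group $A$. Put $z=B_A(w)$, $v=d_i/x_i$, and $g=x_i/z_i$. Since $\hat x_i\ge z_i/N$, we have $d_i/\hat x_i\le Ngv$. If $g\le1$, the claim follows from (7).

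If $g>1$, let $j$ be a partner of $i$ for $(x,z)$, and put $\xi=(q_i/q_j)^{1/P}$. By (3d), we have $j\in A$, so $\xi\le\zeta$, and also $d_j/x_j>d_j/z_j\ge\xi gv$. Then (3a) gives $H(\xi gv)\le\xi^PH(v)$. Using the monotonicity of $H(s)$ below $\xi gv$ and that of $H(s)/s^P$ above it, we obtain

$$
H(s)\le H(v)\Big(\zeta^P+\Big(\frac s{gv}\Big)^P\Big),\qquad\forall s>0.
$$

Consequently,

$$
\begin{aligned}
c(Ngv)&\le c(\zeta v)+\int_{\zeta v}^\infty\frac{\zeta^PH(v)}{s^2}\,ds+\int_0^{Ngv}\frac{H(v)s^{P-2}}{(gv)^P}\,ds\\
&=c(\zeta v)+\frac{H(v)}v\Big(\zeta^{P-1}+\frac{N^{P-1}}{(P-1)g}\Big).
\end{aligned}
$$

By (7) and $g>1$, this is at most $(P\zeta^{P-1}+N^{P-1})c(v)$. □

*Proof of Theorem 4.* Let $N_0=\ln\kappa/(P\ln\ln\kappa)$. For fixed $\delta>0$, apply Proposition 7 with $N=\lceil(1+\delta)N_0\rceil$. Then $\zeta\le(\ln\kappa)^{1/(1+\delta)}=o(N)$. Since $\delta$ is arbitrary, the upper bound follows.

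For the lower bound we may assume $p>2$, because increasing $p$ shrinks the class. Fix $M>1$, and let $N=\lfloor N_0\rfloor$ and $K=N^PM$. Take the free instance with $N$ arcs and

$$
q_j=K^j,\qquad d_j=(NM^{\bar\gamma})^{-j}.
$$

For large $\kappa$ we have $K\le(\ln\kappa)^P$, so the multiplier ratio is at most $K^N\le\kappa$.

For each arc $k$, we construct a curve under which that arc can be given almost all the time. For $\theta>0$, let

$$
H(v)=N^P\min\Big\{\Big(\frac v{N\theta}\Big)^p,\Big(\frac v{N\theta}\Big)^P\Big\},
$$

and define $c$ by the integral in (4). Then $c(v)=v^{P-1}/((P-1)\theta^P)$ for $v\le N\theta$. Define speeds $v_j$ by $q_jH(v_j)=q_k$, and let $z_j=d_j/v_j$. We have $v_k=\theta$ and, for $l\ge1$,

$$
v_{k+l}=\theta\,(NM^{1/P})^{-l},\qquad v_{k-l}=\theta N^{1+(l-1)P/p}M^{l/p}\ge\theta\,(NM^{1/p})^l.
$$

It follows that $z_{k\pm l}\le M^{-l\Delta/2}z_k$. Hence $\sum_{j\ne k}z_j\le\eta z_k$, where $\eta=2/(M^{\Delta/2}-1)$. Each $z_j$ is proportional to $1/\theta$, so we can choose $\theta$ such that $z$ has total time $T$ and is a schedule.

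Under $z$, the cost over arc $k$ is $d_kq_kc(\theta)=q_kz_k/(P-1)$. Since $c$ is convex and $c(0)=0$, the cost over another arc $j$ is at most $d_jq_jv_jc'(v_j)=q_kz_j$. Thus

$$
C_c(z)\le(1+(P-1)\eta)\,d_kq_kc(\theta).
$$

Now let $x$ be any schedule. Some arc $k$ has $x_k\le T/N$, and we use the curve constructed for that arc. Since $T\le(1+\eta)z_k$, we have $d_k/x_k\ge N\theta/(1+\eta)$. Therefore

$$
\frac{C_c(x)}{C_c(z)}\ge\frac{N^{P-1}}{(1+\eta)^{P-1}\,(1+(P-1)\eta)}.
$$

Letting first $\kappa$ and then $M$ tend to infinity completes the proof. □

## 7 A case study with our algorithm

We apply Algorithm 1, for the class of all fuel curves, to the Shanghai–Rotterdam route of [8, Section 6]. The multiplier of a leg is the cargo on board, and the speed limit is 20 knots. Table 1 gives the data and the rounded results. The lowest optimal speed of a leg is $d_i/y_i$, the infimum over all curves.

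| Leg ending at | Busan | Manila | Singapore | Suez | Algeciras | Rotterdam |
|---|---|---|---|---|---|---|
| Distance (nautical miles) | 428 | 1226 | 1166 | 4282 | 1740 | 1187 |
| Load (tons) | 12543 | 10584 | 8417 | 6203 | 4001 | 2915 |
| Time window (hour) | [18, 138] | [99, 219] | [186, 306] | [438, 558] | [562, 682] | [749, 749] |
| Lowest optimal speed (knots) | 9.89 | 10.70 | 11.64 | 12.73 | 13.16 | 13.39 |
| Cubic-law speed in [8] (knots) | 10.7 | 11.4 | 12.3 | 13.6 | 14.7 | 16.3 |
| Speed of Algorithm 1 (knots) | 10.8 | 11.6 | 12.7 | 13.9 | 14.3 | 14.6 |

Table 1: Schedules for the Shanghai–Rotterdam route.

Here $\kappa\approx4.30$, and Theorem 2 guarantees a stretch of about 1.18. The schedule of Algorithm 1 has stretch 1.09. The schedule optimized for the cubic law has stretch 1.22, attained on the last leg. The constant-speed schedule, which ignores the loads, has stretch 1.35, attained on the first leg. If the cubic law is in fact correct, our schedule burns about 1% more fuel than the optimum.

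## 8 Conclusion

When arc costs are known multiples of an unknown fuel curve, the optimal schedule depends on the curve. Nevertheless, one schedule exceeds the optimal speeds by a factor of at most $1+\frac18\ln\kappa$, for every curve and over every arc. This bound is sharp, and time windows and upper speed limits do not increase the worst case. Two questions remain open: the exact constant in Theorem 3, where our bounds differ asymptotically by a factor $\sqrt{\pi/2}$, and the best ratio of total costs for moderate $\kappa$, where Theorem 4 gives no information.
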